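# Coil Batching with Identical Furnaces: A Counting Proof of Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the polynomially solvable case of the coil batching problem of Tang, Meng, Chen, and Liu (2016). There are $n$ coils and $p$ identical furnaces holding at most $r$ coils each. A selected coil earns a reward and incurs a cost proportional to the absolute difference between its heat consumption and that of the median coil of its furnace. Tang et al. show that some optimal solution has nonoverlapping batches, and that a dynamic program finds one in $O(npr^2)$ time once the coils are sorted. We prove both statements, with misprints in the recursion corrected, by reloading the furnaces once and counting mismatches between two kinds of coils. The proof uses no exchange argument and no auxiliary lemma, and it allows arbitrary rewards. The same count lowers the running time to $O(npr)$.

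*Keywords:* steel production; batching decisions; capacitated median problem; dynamic programming

## 1. Introduction

In batch annealing, several steel coils share a furnace whose temperature is set for one of them, the median coil. A planner must decide which coils to anneal, how to group them, and which median coils to use. The aim is to collect large rewards while keeping each coil similar to its median coil.

Tang et al. (2016) observe that this problem is strongly NP-hard in general. Their main theoretical result concerns identical furnaces and coils whose mismatch depends only on heat consumption. It has two parts: some optimal solution has batches with nonoverlapping index ranges (their Theorem 1), and a dynamic program therefore solves the problem in $O(npr^2)$ time (their Theorem 2).

This paper gives a short, self-contained proof of that result. Suppose there are only two kinds of coils, heavy and light. If $s$ heavy coils are selected and the furnaces with a heavy median coil hold $b$ coils, then at least $|s-b|$ coils are mismatched. Loading the coils in sorted order attains this bound. The general cost is a nonnegative combination of such two-kind costs, and one reloading serves all of them.

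Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 states the main result, Section 5 gives the faster algorithm, and Section 6 concludes. All proofs are in the Appendix.

## 2. Related Literature

Consecutive optimal groupings on a line go back to Fisher (1958). Without capacities, they can be obtained by sending each point to its nearest center. Yu and Jin (2026) use this argument for squared distances when points may be excluded at individual costs. It does not apply here, because the nearest furnace may be full.

With capacities, the usual tool is an exchange based on the Monge inequality (Hoffman 1963); Paul and Williamson (2020) exploit this property in facility location. The closest short proof known to us is that of Aziz et al. (2019, Lemma 1 and Corollary 1), which yields nonoverlapping batches when applied to the selected coils. They swap two points, distinguish cases by the positions of the facilities, and repeat until the groups are consecutive. They then invoke the optimality of medians for absolute deviations. Stamm and Schaub (2024) obtain ordered optimal partitions for several costs, including absolute deviation, by analyzing partitions into two groups. The proofs of Tang et al. are in an online appendix that was not available to us, so we compare with the exchange proof.

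Written out in full, that proof needs three arguments: an inequality for one swap, a reason why swapping terminates, and the optimality of medians. The last is needed because a swap can remove a median coil from its own furnace. In the proof given here, there is nothing to terminate, and one telescoping identity reduces the other two arguments to immediate facts. Sets of sizes $s$ and $b$ differ in at least $|s-b|$ elements, and a majority is at least as large as a minority.

The ingredients are classical. Counting across thresholds is the discrete form of Vallander's (1974) formula for transportation distance on a line. That a median sides with the majority at every threshold underlies the decomposition of median filters by Fitch et al. (1984). Jia (2026) uses gap counts to express the cost of a clustering already known to be contiguous. Our contribution is to let a single count justify both the regrouping and the new median coils, and to use that count as the state of an algorithm. None of the cited results is assumed.

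## 3. Problem Description and Formulation

**Parameters:**

- $n$: number of coils;
- $p\ge1$: number of identical furnaces;
- $r\ge1$: largest number of coils in a furnace;
- $T_i$: heat consumption of coil $i$, indexed so that $T_1\ge\cdots\ge T_n$;
- $F_i$: reward of coil $i$, any real number;
- $\theta\ge0$: cost per unit of mismatch.

A *solution* consists of at least one and at most $p$ disjoint batches. Each batch has between $1$ and $r$ coils, any one of which is designated its median coil. Let $S$ be the set of selected coils, and let $m(i)$ be the median coil of the batch containing $i$. The problem is to maximize

$$\sum_{i\in S}F_i-\theta\sum_{i\in S}|T_i-T_{m(i)}|,$$

the total reward less the *mismatching cost*. Tang et al. also assume $F_1\ge\cdots\ge F_n$, which is not needed here. As in their paper, the algorithms start from sorted coils; sorting would add $O(n\log n)$ time.

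## 4. An Optimality Property and the Dynamic Program

Call a solution *ordered* if

1. for any two batches, every index in one is smaller than every index in the other; and
2. in each batch, of size $q$ say, the median coil is the one with the $\lceil q/2\rceil$-th smallest index.

**Theorem 1.** *For every solution, there is an ordered solution with the same selected coils, the same batch sizes, and no greater mismatching cost. In particular, some optimal solution is ordered.*

*Proof.* See Appendix A.1.

It is therefore enough to scan the coils once, filling one furnace at a time. Let state $(j,x,q,u)$ mean that coils $1,\dots,j$ have been scanned, $x$ batches have been started, and the latest batch has $u$ of its eventual $q$ coils. When coil $j$ takes position $u$ in a batch of size $q$, credit it with

$$G(j,q,u)=\begin{cases}F_j-\theta T_j&\text{if }u\le\lfloor q/2\rfloor,\\ F_j+\theta T_j&\text{if }u>\lceil q/2\rceil,\\ F_j&\text{otherwise.}\end{cases}$$

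**DP Algorithm** (Tang et al. 2016, corrected)

*Initial conditions:* $f(j,0,0,0)=0$ for $0\le j\le n$. Every other value not defined below is $-\infty$.

*Recursive relations:* For $1\le j\le n$, $1\le x\le p$, and $1\le u\le q\le r$,

$$f(j,x,q,u)=\begin{cases}\max\{f(j-1,x,q,1),\ G(j,q,1)+\max\limits_{0\le y\le r}f(j-1,x-1,y,y)\}&\text{if }u=1,\\[4pt] \max\{f(j-1,x,q,u),\ G(j,q,u)+f(j-1,x,q,u-1)\}&\text{if }u>1.\end{cases}$$

*Output:* Trace back from the largest $f(n,x,q,q)$ with $1\le x\le p$ and $1\le q\le r$.

**Theorem 2.** *The DP algorithm solves the problem of §3 optimally in $O(npr^2)$ time.*

*Proof.* See Appendix A.2.

The published recursion has the opposite signs on $\theta T_j$ and evaluates $G$ at $u-1$. We have corrected these misprints and completed the initial conditions. To see that a correction is needed, take $T=(3,1,1)$, $F=(5,5,5)$, $\theta=p=1$, and $r=2$. The published increments score the batches $\{1,2\}$ and $\{2,3\}$ as $14$ and $12$, whereas their values are $8$ and $10$.

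## 5. A Faster Algorithm

This section is not needed for Theorems 1 and 2. The proof of Theorem 1 suggests replacing the pair $(q,u)$ by the single integer $d=s-b$.

Form a network with integer nodes $(j,x,d)$, where $0\le j\le n$, $0\le x\le p$, and $|d|\le r/2$. Here $x$ counts the median coils chosen so far. Node $(j-1,x,d)$ has the following outgoing arcs, whenever their heads exist:

- **(a)** Skip coil $j$: go to $(j,x,d)$ with reward $0$.
- **(b)** Load coil $j$ as a nonmedian coil: go to $(j,x,d+1)$ with reward $F_j$.
- **(c)** Load coil $j$ as the median coil of a batch of size $q\in\{2d+1,2d+2\}$, where $1\le q\le r$: go to $(j,x+1,d+1-q)$ with reward $F_j$.

The length of an arc into $(j,x',d')$ is its reward less $\theta(T_j-T_{j+1})|d'|$, where $T_{n+1}=T_n$.

**Proposition 1.** *A longest path from $(0,0,0)$ to the nodes $(n,x,0)$, $1\le x\le p$, gives an optimal solution of the problem of §3 and can be found in $O(npr)$ time.*

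*Proof.* See Appendix A.3.

## 6. Conclusions

For identical furnaces and mismatching costs proportional to differences in heat consumption, the optimality of nonoverlapping batches follows from counting two kinds of coils. The same count locates the median coils and saves a factor of $r$ in the running time. Because the reloading keeps the selected coils, no assumption on the rewards is needed.

## Appendix. Proofs

### A.1. Proof of Theorem 1

Number the used furnaces in increasing order of the indices of their median coils. Empty them, and reload the selected coils in increasing order of index into furnace 1, then furnace 2, and so on, giving each furnace as many coils as it had before. In each batch of size $q$, make the $\lceil q/2\rceil$-th coil the new median coil. This solution is ordered.

For a threshold $j\in\{1,\dots,n-1\}$, call coils $1,\dots,j$ *heavy* and the others *light*. In any solution, let $c_j$ count the selected coils that differ in kind from their median coil. Since $|T_i-T_k|$ is the sum of $T_j-T_{j+1}$ over the thresholds separating $i$ from $k$, the mismatching cost equals

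$$\sum_{j=1}^{n-1}\theta\,(T_j-T_{j+1})\,c_j. \tag{1}$$

The coefficients are nonnegative, so it suffices to show that no $c_j$ increases.

Fix $j$. Suppose that $s$ selected coils are heavy, and that the furnaces whose old median coil is heavy hold $b$ coils. The coils that differ in kind from the old median coil of their furnace form the symmetric difference of these two sets. Before reloading, there are thus at least $|s-b|$ of them. After reloading, there are exactly $|s-b|$, because the two sets are now the first $s$ and the first $b$ selected coils.

Finally, heavy coils precede light ones, so the middle coil of a new batch has the same kind as at least half of that batch. Using it in place of the old median coil therefore cannot increase the count. ∎

### A.2. Proof of Theorem 2

Let $i_1<\cdots<i_q$ be a batch of an ordered solution. For $u\le\lfloor q/2\rfloor$, pair $i_u$ with $i_{q+1-u}$. The median coil lies weakly between them, so their two costs add up to $\theta(T_{i_u}-T_{i_{q+1-u}})$. If $q$ is odd, the unpaired coil is the median coil and costs nothing. Hence the value of the batch is $\sum_{u=1}^q G(i_u,q,u)$.

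The recursion computes longest paths from state $(0,0,0,0)$. Step $j$ either skips coil $j$ or puts it in the next position and collects $G$, and a batch is started only when no earlier batch is incomplete. The paths ending in states $(n,x,q,q)$ with $x\ge1$ thus correspond exactly to the ordered solutions, with length equal to objective value. By Theorem 1, a longest such path is optimal.

For each of the $np$ pairs $(j,x)$, there are $r$ states with $u=1$, each taking $O(r)$ time, and $O(r^2)$ other states, each taking $O(1)$ time. The total is $O(npr^2)$. ∎

### A.3. Proof of Proposition 1

Scan an ordered solution, taking for each coil the arc that describes its role. A batch of size $q$ raises $d$ from $0$ to $\lceil q/2\rceil-1$ by arcs (b), moves it to $-\lfloor q/2\rfloor$ by one arc (c), and returns it to $0$ by arcs (b). This gives a path of the required form.

Each loaded coil adds $1$ to $d$, and each median coil also subtracts its batch size. After coil $j$, therefore, $d=s-b$ in the notation of A.1. Reloading leaves an ordered solution unchanged, so $c_j=|d|$. By (1), the length of the path is the value of the solution.

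Conversely, take a path of the required form, ignore its arcs (a), and cut it after each remaining arc that ends at $d=0$. Each piece contains an arc (c), since arcs (b) only increase $d$. An arc (c) starts at $d=\lceil q/2\rceil-1\ge0$ and ends at $d=-\lfloor q/2\rfloor\le0$. After it, $d$ is negative until the piece ends, so no second arc (c) can occur. The piece therefore loads exactly $q\le r$ coils, with the median coil in position $\lceil q/2\rceil$. The $x$ pieces form an ordered solution whose path is the given one.

By Theorem 1, a longest path is optimal. The network is acyclic and has $O(npr)$ nodes, each with at most four outgoing arcs, which gives the time bound. ∎

## References

Aziz H, Chan H, Lee BE, Li B, Walsh T (2019) Facility location problem with capacity constraints: Algorithmic and mechanism design perspectives. arXiv:1911.09813.

Fisher WD (1958) On grouping for maximum homogeneity. *J. Amer. Statist. Assoc.* 53(284):789–798.

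Fitch JP, Coyle EJ, Gallagher NC (1984) Median filtering by threshold decomposition. *IEEE Trans. Acoust. Speech Signal Processing* 32(6):1183–1188.

Hoffman AJ (1963) On simple linear programming problems. Klee V, ed. *Convexity*, Proc. Sympos. Pure Math., Vol. 7 (AMS, Providence, RI), 317–327.

Jia J (2026) Product gap mechanisms for multi-facility location. arXiv:2608.19633.

Paul A, Williamson DP (2020) Easy capacitated facility location problems, with connections to lot-sizing. arXiv:2001.02727.

Stamm FI, Schaub MT (2024) Faster optimal univariate microaggregation. arXiv:2401.02381.

Tang L, Meng Y, Chen Z-L, Liu J (2016) Coil batching to improve productivity and energy utilization in steel production. *Manufacturing Service Oper. Management* 18(2):262–279.

Vallander SS (1974) Calculation of the Wasserstein distance between probability distributions on the line. *Theory Probab. Appl.* 18(4):784–786.

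Yu J, Jin B (2026) Exact polynomial-time algorithms for weighted partial k-means with individual exclusion costs. arXiv:2612.05325.
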